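# Non-Interlaced SAT is in P: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Burckel's theorem that satisfiability of non-interlaced formulas is decidable in polynomial time. Such a formula can be cut at one clause into two parts that interact only through that clause and the two end clauses. The consistent choices of one literal per clause are then counted with one matrix product per cut.

## 1. Introduction.

We keep the notation of Burckel [1]. A *literal* is a nonzero integer $a$, and its negation is $-a$. A *clause* is a nonempty list of literals, and a *formula* is a list $F=[C_1,\dots,C_k]$ of clauses. Let $n_i$ be the length of $C_i$ and let $N=n_1+\dots+n_k$. A clause may contain repeated or opposite literals. Repetitions count as distinct occurrences, and we use the same letter for an occurrence and for its value.

A *choice* $[c_1,\dots,c_k]$ picks one occurrence in each clause. It is *good* if no two of its literals are opposite. Thus $F$ is satisfiable exactly when its number $\Gamma(F)$ of good choices is positive.

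Burckel computes $\Gamma(F)$ for the non-interlaced formulas defined below, by inclusion-exclusion on the paths of a graph with signed edges. The decision problem can also be solved with older results. Good choices are paths avoiding forbidden pairs in a layered graph, and non-interlacing gives the hierarchical case that Kolman and Pangrác [2] solve with three reduction rules. Kováč [3] treats a related case with two mutually recursive tables. Alternatively, the conflicts between clauses form an outerplanar graph, hence a partial 2-tree, and Freuder's results on constraint networks [4] apply.

The proof below uses none of these results, but its ingredients are classical. Composing and intersecting binary constraints goes back to Montanari [5]. A table indexed by the two ends of an interval appears in Knuth's algorithm for nested satisfiability [6], where the order is on the variables. Our cut is the usual decomposition of a triangulated polygon along the triangle that contains a given side. The contribution is the simplification: applied directly to the list of clauses, these ideas reduce the theorem to a single identity.

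## 2. Non-Interlaced Formulas.

**Definition** ([1]). *For $i<j$, write $[i,j]\in\Delta(F)$ when some literal of $C_i$ has its negation in $C_j$. The formula $F$ is* non-interlaced *if no two pairs $[i,j],[i',j']$ of $\Delta(F)$ satisfy $i<i'<j<j'$.*

Every sublist of a non-interlaced formula is non-interlaced. *Non-Interlaced SAT* is the problem of deciding whether a given non-interlaced formula is satisfiable.

**Theorem 1.** *Non-Interlaced SAT is in* **P**. *Moreover, for a non-interlaced formula $F$, the number $\Gamma(F)$ can be computed with $O(N^3)$ comparisons of literals and arithmetic operations on integers of $O(N)$ bits.*

Since $\Gamma(F)=1$ for $k=0$ and $\Gamma(F)=n_1$ for $k=1$, we assume from now on that $k\ge2$.

## 3. The Matrix.

We sort the good choices according to their two ends.

**Definition.** *The matrix $M_F$ has a row for each occurrence $a$ in $C_1$ and a column for each occurrence $b$ in $C_k$. Its entry $M_F[a,b]$ is the number of good choices of $F$ that start with $a$ and end with $b$.*

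The entries of $M_F$ add up to $\Gamma(F)$, so it suffices to compute this matrix.

## 4. The Cut.

For $k\ge3$, let $m$ be the largest index with $m<k$ and $[1,m]\in\Delta(F)$. If there is no such index, let $m=2$. In both cases $1<m<k$. We cut $F$ into two shorter formulas that share the clause $C_m$:
$$L=[C_1,\dots,C_m],\qquad R=[C_m,\dots,C_k].$$
The whole method is the following.

```
Ends(F):
1. If k = 2, let P be the all-ones matrix indexed by C_1 and C_2.
   Otherwise, let P be the matrix product Ends(L) * Ends(R).
2. Set P[a,b] := 0 whenever a = -b, and return P.
```

**Proof of Theorem 1.** We show that `Ends` meets the stated bound and returns $M_F$ when $F$ is non-interlaced.

• **Complexity.** Once a clause has been used for a cut, it is an end clause of both parts and is never used for a cut again. So there are at most $k-2$ cuts and fewer than $2k$ calls. The product for the cut at $C_m$ takes $O(N^2n_m)$ operations, and the rest of each call takes $O(N^2)$. The total is $O(N^3)$. Every computed value counts a set of choices of a sublist of $F$, so it is at most $n_1\cdots n_k\le2^N$. Hence the running time is polynomial.

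• **Correctness.** We use induction on $k$. The case $k=2$ is the definition of $M_F$. For $k\ge3$, the formulas $L$ and $R$ are shorter and non-interlaced, so the recursive calls return $M_L$ and $M_R$.

No pair $[i,j]\in\Delta(F)$ other than $[1,k]$ satisfies $i<m<j$. Indeed, if $i=1$, then $m<j<k$ contradicts the choice of $m$. If $i>1$, then $m>2$, so $[1,m]\in\Delta(F)$, and $1<i<m<j$ contradicts non-interlacing.

Therefore a choice $[c_1,\dots,c_k]$ is good if and only if $[c_1,\dots,c_m]$ and $[c_m,\dots,c_k]$ are good and $c_1\ne-c_k$. Summing over the shared occurrence $c=c_m$ gives
$$
M_F[a,b]=\begin{cases}\displaystyle\sum_{c\in C_m}M_L[a,c]\,M_R[c,b]&\text{if }a\ne-b,\\[2mm] 0&\text{if }a=-b.\end{cases}
$$
This is the matrix returned by `Ends(F)`. ∎

## 5. Conclusion.

The argument needs no auxiliary graph, no signed weights and no tree decomposition. Its subproblems are sublists of the input, so there is no invariant to maintain under reduction rules. It counts the good choices as [1] does, with $O(N^3)$ operations in place of the $O(N^6)$ bound given there.

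The hypothesis is used only to exclude pairs that pass over the cut, and it cannot be dropped. For the interlaced formula $[(1,3),(2),(-1),(-2)]$, the method cuts at $m=3$ and misses the pair $[2,4]$. It then counts one choice, although the formula is unsatisfiable.

&nbsp;

[1] S. Burckel, Non-Interlaced SAT is in P, arXiv:1803.10574 (2018).

[2] P. Kolman, O. Pangrác, On the complexity of paths avoiding forbidden pairs, Discrete Appl. Math., 157 (2009), pp. 2871–2876.

[3] J. Kováč, Complexity of the path avoiding forbidden pairs problem revisited, arXiv:1111.3996 (2011).

[4] E.C. Freuder, Complexity of k-tree structured constraint satisfaction problems, Proc. AAAI (1990).

[5] U. Montanari, Networks of constraints: fundamental properties and applications to picture processing, Information Sciences, 7 (1974), pp. 95–132.

[6] D.E. Knuth, Nested satisfiability, Acta Informatica, 28 (1990), pp. 1–6; arXiv:cs/9301111.
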